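\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vi}{_{v\to i}}
\newcommand{\wj}{_{w\to j}}
\newcommand{\RS}{\rho^{\mathrm{RS}}}
\newcommand{\GKS}{\rho^{\mathrm{GKS}}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title{Random set packing beyond the Karp-Sipser threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Maximum Set Packing for random families of sets of fixed size $d$, in which the number of sets containing an element is asymptotically Poisson with mean $c$. Lucibello and Ricci-Tersenghi found that below $c_s=e/(d-1)$ the optimum is given by the replica symmetric formula and is attained by a Generalized Karp-Sipser algorithm. We prove that the formula is a strict overestimate at every $c>c_s$. For $d\ge3$ and $c\downarrow c_s$ its error is of exact order $(c-c_s)^3$, whereas it is quadratic for ordinary matchings, and a linear time message passing algorithm comes within this cubic order of the optimum. We also solve the second phase of the Generalized Karp-Sipser algorithm by quadratures. Near the threshold its output lies below the formula by an explicit multiple of $(c-c_s)^2$, to leading order. For $d\ge3$ it misses the optimum by an extensive amount at every $c>c_s$.
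\end{abstract}
\maketitle

\section{Introduction}
An instance of the Maximum Set Packing (MSP) problem consists of $N$ subsets $S_1,\dots,S_N$ of a ground set with $M$ elements. A \textit{packing} is a subfamily of pairwise disjoint sets, and the largest size of a packing is
\begin{equation}
\nu=\max\Big\{\sum_{i=1}^N n_i\ :\ n_i\in\{0,1\},\quad \sum_{i\,:\,v\in S_i}n_i\le1\ \text{ for every element } v\Big\}.
\end{equation}
When all sets have size $d$ this is the matching number of a $d$-uniform hypergraph. It can be computed in polynomial time for $d=2$ and is NP-hard to compute for $d\ge3$. We consider random instances in which an element lies on average in $c$ sets.

The case $d=2$ is well understood mathematically. Karp and Sipser \cite{KS} computed the limit of $\nu/N$ for all $c$ and showed that leaf removal, supplemented with random choices, is asymptotically optimal even for $c>e$, where a core survives the removal of leaves. Their analysis was sharpened in \cite{AFP}, and their formula was extended to other degree distributions in \cite{BLS}. For $d\ge3$ there are analyses of the plain random greedy algorithm \cite{BB} and moment computations on regular hypergraphs \cite{Li}.

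In statistical physics the cavity method has been applied to matchings \cite{ZM}, to vertex covers \cite{WH} and to weighted multi-index matchings \cite{MMR}. The work closest to ours is that of Lucibello and Ricci-Tersenghi \cite{LR}. They derived a replica symmetric (RS) formula for the MSP size, introduced a Generalized Karp-Sipser (GKS) algorithm, and found that both are exact for $c<c_s=e/(d-1)$. Above $c_s$ they showed that the RS solution is unstable, and their simulations for $d=3$ place the optimum strictly between the GKS output and the RS value. They left open the analysis of the second phase of GKS and the explanation of its failure.

Here we determine how far the formula and the algorithm can be pushed. For $d\ge3$ neither is exact at any $c>c_s$, but they fail at different rates. The formula is wrong by $\Theta((c-c_s)^3)$, while GKS loses $\Theta((c-c_s)^2)$. As $c\downarrow c_s$, all but a vanishing fraction of this loss can be recovered in linear time. For $d=2$ the same quadratic gap separates GKS from the formula, and none of it can be recovered.

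The argument is divided as follows:
\begin{itemize}
\item Section \ref{sec:model} fixes the ensemble and recalls the RS formula.
\item In Section \ref{sec:upper} we prove a variational upper bound. It shows that the formula fails for all $c>c_s$, and by at least a cubic amount near $c_s$ when $d\ge3$.
\item In Section \ref{sec:lower} we construct, for $d\ge3$ and $c$ slightly above $c_s$, packings within a cubic amount of the formula.
\item In Section \ref{sec:gks} we compute the output of GKS for all $c>c_s$, expand it at the threshold, and prove that it is suboptimal throughout this range when $d\ge3$.
\end{itemize}

\section{Factor graph description}
\label{sec:model}
We work in the ensemble $\mathbb{G}_{RP}(d,c)$ of \cite{LR}. There are $N$ sets and $M=\lfloor Nd/c\rfloor$ elements. Each set has $d\ge2$ \textit{slots}, and each slot is linked to an independent uniform element. We write $i,j$ for sets, $v,w$ for elements, $\partial$ for neighbourhoods in the resulting factor graph $G$, and
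\[
k=d-1,\qquad \underline\rho=\liminf_{N\to\infty}\frac{\E\,\nu(G)}N,\qquad \overline\rho=\limsup_{N\to\infty}\frac{\E\,\nu(G)}N .
\]
The expected number of sets with a repeated element is bounded, so they do not affect these limits. We discard them in Sections \ref{sec:upper} and \ref{sec:lower}, and count degrees with multiplicity in Section \ref{sec:gks}. Locally $G$ converges to the \textit{Poisson tree}, in which each element lies in a Poisson$(c)$ number of further sets, each having $k$ further elements.

Consider messages $t\vi\in\{0,1\}$ from elements to sets. A set $j$ \textit{supports} $v\in\partial j$ if $t\wj=0$ for all $w\in\partial j\setminus v$. The zero temperature cavity equations read $t=\hat t$, where
\begin{equation}
\hat t\vi=\mathbb{I}\big(\text{some } j\in\partial v\setminus i\text{ supports } v\big),
\end{equation}
and the Bethe estimate of the MSP size is
\begin{equation}
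X(t)=\#\{\text{supported elements}\}-k\,\#\{\text{sets receiving only zeros}\}.
\end{equation}
If the messages entering the update are independent and vanish with probability $p$, then $\hat t$ vanishes with probability $f(p)=e^{-cp^k}$. At the unique fixed point $p_*$ of $f$, the average of $X$ per set is the RS formula of \cite{LR},
\begin{equation}
\RS=\frac dc\,(1-p_*)-k\,p_*^d .
\label{rs}
\end{equation}
The stability parameter $\kappa=|f'(p_*)|=kc\,p_*^k$ satisfies
\begin{equation}
p_*=e^{-\kappa/k},\qquad \kappa e^\kappa=kc,
\label{kappa}
\end{equation}
so $\kappa>1$ exactly when $c>c_s=e/k$. We set
\[
c=c_s(1+\eps),\qquad \kappa=1+\delta,\qquad\text{so that}\quad\delta=\eps/2+O(\eps^2).
\]
In all expansions at the threshold $d$ is fixed, and implied constants may depend on it.

\section{Failure of the replica symmetric formula}
\label{sec:upper}
\subsection{A variational bound}
We use the interpolation method \cite{GT,FL,BGT}. The reservoir of unused slots and the stopping argument are borrowed from its versions for prescribed degrees \cite{Salez,LO}. The convexity that the method needs has a simple source here: a new element serves at most one set, so its contribution is a maximum of single slot contributions.

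Let $\varphi(z)=1-z+z\log z$, which is nonnegative on $(0,1]$.

\begin{lemma}
\label{lem:var}
Let $T,T_1,\dots,T_d$ be i.i.d.\ in $[0,1]$, with $z(t)=\PP[T\le t]$ and $z(0)>0$. For all $d\ge2$ and $c>0$,
\begin{equation}
\overline\rho\le\frac dc\int_0^1\varphi(z(t))\,\dd t+\E\,(1-T_1-\dots-T_d)_+ .
\label{var}
\end{equation}
\end{lemma}
\begin{proof}
Take an integer $a\ge0$ and a real $u\ge0$ with $\beta=1-a/M-u>0$. Independently, each slot is linked to each of the elements $1,\dots,a$ with probability $1/M$, is given a price distributed as $T$ with probability $u$, or is blocked with probability $\beta$. A family of sets is admissible if it contains no blocked slot and at most one slot linked to each element. Its value is its cardinality minus the prices of its slots. Let $F(a,u)\in[0,N]$ be the expected maximum value.

For a blocked slot $\sigma$, let $g_\sigma\in[0,1]$ be the increase of the maximum when $\sigma$ is unblocked at price zero. Let $K(t)$ count the blocked slots with $g_\sigma>t$. Unblocking $\sigma$ at price $T$ gains $(g_\sigma-T)_+$, so differentiating the product measure gives
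\[
\partial_uF(a,u)=\frac1\beta\,\E\int_0^1K(t)z(t)\,\dd t .
\]
To add element $a+1$ we link each blocked slot to it with probability $\pi=1/(\beta M)$, which will be small. At most one of these slots can be used, so the gain is exactly the largest of their $g_\sigma$, or zero if there are none. Thus
\[
F(a+1,u)-F(a,u)=\E\int_0^1\big[1-(1-\pi)^{K(t)}\big]\dd t .
\]
We have $(1-\pi)^K\ge e^{-\pi K}-\pi$. Also $1-e^{-y}\le\varphi(z)+zy$, since the right side is the tangent to a concave function at $y=-\log z$. Hence
\begin{equation}
M\big[F(a+1,u)-F(a,u)\big]-\partial_uF(a,u)\le M\int_0^1\varphi(z(t))\,\dd t+\frac1\beta .
\label{drift}
\end{equation}

Fix a small $\beta_0>0$. For $0\le\tau\le1-\beta_0$ let $a(\tau)$ be a Poisson process of rate $M$ and let $u(\tau)=1-\beta_0-\tau$. Stop early if $|\beta-\beta_0|>\beta_0/2$, which has probability $o(1)$. The left side of \eqref{drift} is the drift of $F(a(\tau),u(\tau))$. The expected final value is therefore at most
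\[
F(0,1-\beta_0)+M\int_0^1\varphi(z(t))\,\dd t+\frac2{\beta_0},
\]
and $F(0,1-\beta_0)\le N\,\E(1-T_1-\dots-T_d)_+$. If we did not stop early, the final model is $G$ with the sets meeting the last $M-a$ elements deleted, so $F(a,0)\ge\E\,\nu(G)-\frac32\beta_0dN$. Divide by $N$, and let $N\to\infty$ and then $\beta_0\to0$.
\end{proof}

\subsection{Fractional fields}
Prices in $\{0,1\}$ with $z(0)=p_*$ turn \eqref{var} into $\overline\rho\le\RS$. Above the threshold it pays to use fractional prices, as the non-integer cavity fields of related models suggest \cite{WH,ZM,Wong}.

\begin{theorem}
\label{thm:upper}
For every $d\ge2$ and $c>c_s$ we have $\overline\rho<\RS$. For $d\ge3$ and $\eps\downarrow0$,
\begin{equation}
\overline\rho\le\RS-\frac{d(d-1)\,e^{-d/(d-1)}}{36\,(d-2)^2}\,\eps^3+O(\eps^4).
\end{equation}
\end{theorem}
\begin{proof}
For small $y>0$ give $T$ mass $p_*(1-y)$ at $0$, density $2p_*y$ on $(0,1)$, and the remaining mass at $1$. Then $z(t)=p_*(1+y(2t-1))$ for $t<1$, and
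\[
\int_0^1\varphi(z(t))\,\dd t=\varphi(p_*)+\frac{p_*y^2}6+O(y^4).
\]
The integral of $(1-t_1-\dots-t_h)_+$ over $[0,1]^h$ is $1/(h+1)!$, so
\[
\E(1-T_1-\dots-T_d)_+=p_*^d\sum_{h=0}^d\binom dh\frac{(1-y)^{d-h}(2y)^h}{(h+1)!}
=p_*^d\Big[1-\frac13\binom d2y^2+\frac13\binom d3y^3+O(y^4)\Big].
\]
Lemma \ref{lem:var} gives
\[
\overline\rho\le\RS+\frac{d\,p_*}{6c}\Big[-\delta y^2+\frac{\kappa(d-2)}3\,y^3\Big]+O(y^4).
\]
If $\delta>0$ the correction is negative for small $y$. For the second claim take $y=2\delta/(d-2)$. The bracket becomes $-\frac43\delta^3/(d-2)^2+O(\delta^4)$, and it remains to use \eqref{kappa}.
\end{proof}

\section{A message passing algorithm and a matching bound}
\label{sec:lower}
We now show that for $d\ge3$ the exponent three is correct. The obstacle is that for $\kappa>1$ the RS messages are no longer determined by the tree: the recursion is not endogenous \cite{AB,JPS}. We therefore settle for messages that violate the cavity equations on a fraction $O(\delta^2)$ of the links. Paying for each violation would give only a quadratic bound. We shall see that a violation need be paid for only when it meets a second, independent defect of probability $O(\delta)$.

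\subsection{Rounding on a single instance}
Let $t$ be any assignment of messages. Call $v\to i$ \textit{wrong} if $t\vi\ne\hat t\vi$. We certify messages in rounds, starting with none at round $0$. A message $v\to i$ is \textit{certified by round $\ell$} if it is not wrong and one of the following holds:
\begin{itemize}
\item[(a)] for some $j\in\partial v\setminus i$, all the messages $w\to j$ with $w\ne v$ are zeros certified by round $\ell-1$;
\item[(b)] for every $j\in\partial v\setminus i$, the messages $w\to j$ with $w\neq v$ include two ones, or include a one certified by round $\ell-1$.
\end{itemize}
Condition (a) implies $\hat t\vi=1$, and (b) implies $\hat t\vi=0$. The certified messages increase with $\ell$. A message that is never certified is \textit{open}. In particular wrong messages are open.

An element $v$ is \textit{crowded} if it lies in three sets each of which receives an open message from an element other than $v$. A set is \textit{bad} if it receives at least three open messages, or receives a wrong message together with another open one, or contains a crowded element. Let $Y(t)$ be the number of bad sets.

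\begin{lemma}
\label{lem:round}
For any finite family of $d$-element sets and any messages $t$, a packing of size at least $X(t)-Y(t)$ can be found in linear time.
\end{lemma}
\begin{proof}
Let $\mathcal Z$ be the family of sets receiving only zeros, and $\mathcal P$ a maximal disjoint subfamily. Every other member of $\mathcal Z$ meets a member of $\mathcal P$, so $|\bigcup\mathcal Z|\le d|\mathcal P|+k(|\mathcal Z|-|\mathcal P|)$. Let $A$ consist of the supported elements outside $\bigcup\mathcal Z$. Then
\[
X(t)=|A|+\big|\textstyle\bigcup\mathcal Z\big|-k|\mathcal Z|\le|A|+|\mathcal P| .
\]
It suffices to add to $\mathcal P$ one set for each element of $A$, with at most $Y(t)$ exceptions.

A set supporting $v\in A$ receives a one from $v$ and zeros from its other elements. We call it an \textit{option} with \textit{head} $v$, and call its other elements \textit{tails}. An option is \textit{safe} if all its tail messages are certified, and its \textit{rank} is the first round by which they all are. For each head having a safe option, choose one of least rank.

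Now let $v\in A$ have no safe option. Each option of $v$ receives an open message from some tail. It also receives an open message from $v$, since otherwise (a) would supply a safe option. Discard $v$ if one of its options is bad. A set has at most one head, so at most $Y(t)$ heads are discarded.

If $v$ is retained, each of its options has exactly one tail sending an open message, which we call its \textit{key}, and receives no wrong message. In particular the one sent by $v$ is not wrong, so $v$ has at least two options. Keep two of them. No element is the key of three kept options, for it would be crowded and they would be bad. The kept options thus form a bipartite multigraph between heads, of degree two, and keys, of degree at most two. By Hall's theorem we can choose one option for each retained head so that the keys are distinct.

We check disjointness. A tail of a chosen option sends it a zero that is not wrong, so no other set supports that tail. The option itself does not support it either, because the head sends a one. Hence these tails lie outside $A\cup\bigcup\mathcal Z$. The heads are distinct and lie outside $\bigcup\mathcal Z$. The only possible conflict is therefore a common tail $w$ of two chosen options $i\ne j$.

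Suppose $w\to i$ is certified by round $\ell$. Since $j$ receives a single one, (b) shows that the message from its head is certified by round $\ell-1$. By (a) that head has a safe option of rank at most $\ell-2$. So its chosen option $j$ is safe with rank at most $\ell-2$, and $w\to j$ is certified by round $\ell-2$. Exchanging $i$ and $j$ and repeating gives an infinite descent, which is impossible. Thus $w\to i$ and, by symmetry, $w\to j$ are open. But then $w$ is the key of both options, contrary to our choice.

Certification takes linear time with a queue and counters. The multigraph in the Hall step is a union of paths and cycles, so that step is linear as well.
\end{proof}

\subsection{Pinned messages}
To produce the messages we first iterate
\begin{equation}
q^{\ell+1}\vi=\prod_{j\in\partial v\setminus i}\Big(1-\prod_{w\in\partial j\setminus v}q^\ell\wj\Big),\qquad q^0\vi=p_* .
\label{sp}
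\end{equation}
This is the survey recursion of \cite{LR} at Parisi parameter zero. We then freeze a small fraction of the messages at values sampled from their surveys, in the spirit of the pinning of Gibbs measures (see \cite{CP}). Pinning a fraction $\delta$ restores stability. Since most surveys are nearly deterministic, only a fraction $O(\delta)$ of the pinned messages are wrong.

\begin{algorithm}[H]
\caption{Pinned propagation}
\label{alg}
\begin{algorithmic}
\Require a factor graph $G$, the numbers $p_*$ and $\delta\in(0,1)$, integers $L_0$ and $L$
\State compute $q^{L_0}$ from \eqref{sp}
\State independently on each link draw $\omega\vi\in\{0,1\}$, equal to $0$ with probability $q^{L_0}\vi$
\State independently pin each link with probability $\delta$, and set $t^0=\omega$
\For{$\ell=0,\dots,L-1$}
\State set $t^{\ell+1}=\omega$ on pinned links and $t^{\ell+1}=\hat t^{\,\ell}$ on the others
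\EndFor
\State \Return the packing that Lemma \ref{lem:round} builds from $t^L$
\end{algorithmic}
\end{algorithm}

\subsection{Averages on the Poisson tree}
Call messages on the Poisson tree \textit{causal} if $t\vi$ is a fixed measurable function of the branch behind $v\to i$ and of i.i.d.\ labels on that link and on the links of that branch. Causal messages coming from disjoint branches are i.i.d., jointly with their status as wrong, certified or open.

On the tree $q^\ell\vi$ is a multilinear function of the initial values $p_*$ at depth $\ell$. We obtain $q^{\ell+1}\vi$ by replacing these with independent variables of mean $f(p_*)=p_*$. So $q^\ell\vi$ is a bounded martingale. Its almost sure limit $q\vi$ has mean $p_*$ and is a fixed point of the recursion \eqref{sp}. We write $L_0=\infty$ for the construction that uses this limit.

\begin{lemma}
\label{lem:wrong}
Let $d\ge3$, $0<\delta<1$, $L_0=\infty$ and $(1-\delta^2)^L\le\delta^2$. On the Poisson tree the messages $t^L$ are causal, vanish with probability $p_*$, and are wrong with probability at most $3\delta^2$.
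\end{lemma}
\begin{proof}
Causality is clear. Given the tree, induction on $\ell$ shows that $t^\ell\vi$ and $\hat t^{\,\ell}\vi$ both vanish with probability $q\vi$, and that the latter is independent of $\omega\vi$.

Squaring \eqref{sp} and averaging, we find that $Q=\E q^2\in[p_*^2,p_*]$ obeys $Q=p_*^2e^{cQ^k}$. With $Q=p_*e^{-y/k}$ this reads $y=\kappa(1-e^{-y})$. Since $y/(1-e^{-y})\ge1+y/2$ for $y>0$, we get $y\le2\delta$. Thus $\E\,q(1-q)=p_*-Q\le2\delta/k\le\delta$, and
\begin{equation}
\PP[t^{\ell+1}\ne\hat t^{\,\ell}]=2\delta\,\E\,q(1-q)\le2\delta^2 .
\label{pinerr}
\end{equation}

Next let $D_\ell=\PP[t^{\ell+1}\ne t^\ell]$. These two messages both vanish with probability $p_*-D_\ell/2$. Hence $\hat t^{\,\ell+1}$ and $\hat t^{\,\ell}$ both vanish with probability
\[
\exp\big[-2cp_*^k+c(p_*-D_\ell/2)^k\big]\ge p_*\big(1-ckp_*^{k-1}D_\ell/2\big)=p_*-\kappa D_\ell/2,
\]
and so they differ with probability at most $\kappa D_\ell$. Pinned messages never change, so $D_{\ell+1}\le(1-\delta)\kappa D_\ell=(1-\delta^2)D_\ell$. Therefore $D_L\le\delta^2$, and adding \eqref{pinerr} gives the claim.
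\end{proof}

The next lemma is where hypergraphs differ from graphs.

\begin{lemma}
\label{lem:open}
Let $d\ge3$ and $0<\delta<1$. If causal messages vanish with probability $p_*$ and are wrong with probability $\eta\le3\delta^2$, then they are open with probability $O(\delta)$.
\end{lemma}
\begin{proof}
Let $p_*\xi_\ell$ be the probability that a message is a zero not certified by round $\ell$, and $p_*\chi_\ell$ the probability that it is a one not certified by round $\ell$. Put
\[
g(\xi)=\frac{1-(1-\xi)^k}k=\int_0^\xi(1-y)^{k-1}\dd y .
\]
At round $\ell+1$ condition (a) has probability $1-\exp[-cp_*^k(1-\xi_\ell)^k]=1-p_*e^{\kappa g(\xi_\ell)}$. A given set $j$ violates (b) with probability $p_*^k+kp_*^k\chi_\ell$, so (b) has probability $p_*e^{-\kappa\chi_\ell}$. In either case the message is certified unless it is wrong. The decreasing limits $\xi$ and $\chi$ thus satisfy
\begin{equation}
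\chi\le e^{\kappa g(\xi)}-1+\eta/p_*,\qquad \xi\le1-e^{-\kappa\chi}+\eta/p_* .
\label{xichi}
\end{equation}
Since $1-e^{-\kappa\chi}\le\log(1+\kappa\chi)\le\kappa\log(1+\chi)$, we obtain $\xi\le\kappa^2g(\xi)+O(\delta^2)$. For $k\ge2$ we have $g(\xi)\le\xi-\xi^2/2$, whence
\[
\xi^2/2\le(\kappa^2-1)\,\xi+O(\delta^2).
\]
So $\xi=O(\delta)$, and then $\chi=O(\delta)$ by \eqref{xichi}.
\end{proof}
For $d=2$ one has $g(\xi)=\xi$, and the quadratic term that confines $\xi$ is absent.

\begin{theorem}
\label{thm:lower}
For each $d\ge3$ there are $C_d,\eps_d>0$ with the following property. For $0<\eps<\eps_d$, and suitable $L_0,L$ depending only on $d$ and $\eps$, Algorithm \ref{alg} uses $O(N)$ arithmetic operations and returns a packing of expected size at least $(\RS-C_d\eps^3-o(1))N$. Consequently both $\RS-\underline\rho$ and $\RS-\overline\rho$ are $\Theta(\eps^3)$ as $\eps\downarrow0$.
\end{theorem}
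\begin{proof}
Work first on the tree, with the messages of Lemma \ref{lem:wrong}. They are causal and vanish with probability $p_*$, so the average of $X$ per set is exactly $\RS$. Let $\zeta=O(\delta)$ be the probability that a message is open.

The $d$ messages entering a set are independent. Three of them are open with probability at most $\binom d3\zeta^3$. One is wrong and another open with probability at most $3d^2\delta^2\zeta$. Each element of the set lies in $1+\mathrm{Poisson}(c)$ sets, and each of these independently receives an open message from another element with probability at most $k\zeta$. So the element is crowded with probability $O(\zeta^3)$. Altogether a set is bad with probability $O(\delta^3)$.

Define $Y_\ell\ge Y$ by replacing ``open'' with ``not certified by round $\ell$''. For a large fixed $\ell$ its average per set is still $O(\delta^3)$. Each indicator counted in $X$ or $Y_\ell$ depends on the pins and the variables $\omega$ within a bounded distance. Generate each $\omega$ by comparing the survey with a uniform label. As $L_0\to\infty$ it is then almost surely eventually equal to its value for $L_0=\infty$. By dominated convergence, a large finite $L_0$ changes the two averages by at most $\delta^3$.

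All the indicators are now functions of labelled neighbourhoods of bounded radius, so their averages on $G$ converge to those on the tree. Lemma \ref{lem:round} gives the stated size, and Theorem \ref{thm:upper} gives the opposite bound.
\end{proof}

\section{Exact results for the Generalized Karp-Sipser algorithm}
\label{sec:gks}
Call an element \textit{heavy} if its current degree is at least two, and call a slot heavy if it is linked to such an element. A \textit{pendant} is a set with at most one heavy slot. At each step GKS \cite{LR} chooses a uniform pendant if there is one. Otherwise it chooses a uniform set, and we speak of a \textit{random step}. The chosen set joins the packing, and it is deleted together with its elements and all sets meeting it. The second phase begins at the first random step.

\subsection{Solution of the second phase}
Define, by continuity at $x=0$,
\begin{equation}
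b(x)=\frac x{e^x-1},\qquad B(x)=x+b(x)=\frac x{1-e^{-x}},\qquad J(x)=\int_0^x\frac{\dd y}{1+B(y)} .
\end{equation}
For $x>0$ these satisfy
\begin{equation}
\frac{b'}b=\frac{1-B}x,\qquad \frac{B'}B=\frac{1-b}x,\qquad bB=\Big(\frac{x/2}{\sinh(x/2)}\Big)^2<1 .
\label{bB}
\end{equation}
It follows that $(\log B+b)'=(1-bB)/x>0$. So for $c>c_s$ the equation
\begin{equation}
B(x_0)\,e^{b(x_0)}=kc
\label{x0}
\end{equation}
has a unique positive solution $x_0$, which increases with $c$ and tends to zero as $c\downarrow c_s$. Put
\begin{equation}
R(x)=\exp\Big[-\frac{b(x_0)+J(x_0)-J(x)}k\Big].
\end{equation}

\begin{theorem}
\label{thm:gks}
For $d\ge2$ and $c>c_s$, the size of the GKS packing divided by $N$ converges in probability to $\GKS=(1-U_\infty)/c$, where
\begin{equation}
U_\infty=2R(0)-k\big(1-R(x_0)\big)+\int_0^{x_0}R(x)\,b'(x)\,\dd x
\label{U}
\end{equation}
is the limiting fraction of uncovered elements.
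\end{theorem}
\begin{proof}
As in the case of graphs \cite{KS,AFP}, we use the differential equation method \cite{Wormald}.

\textit{The process.} A set with no heavy slot meets no other set, so we may add it to the packing as soon as it appears. Let $Mn_\ell$ be the number of remaining elements of degree $\ell\ge2$, and $Mm_h$ the number of remaining sets with $h\ge1$ heavy slots. Let $MU$ be the number of uncovered elements lying in no remaining set. Write
\[
H=\sum_\ell\ell n_\ell=\sum_hhm_h,\qquad
\alpha=\frac1H\sum_\ell\ell(\ell-1)n_\ell,\qquad
\gamma=\frac\alpha H\sum_hh(h-1)m_h .
\]
Give a heavy element of degree $\ell$ its own $\ell$ slots. Conditionally on the initial degrees and on which slots are heavy, the heavy slots on the two sides are paired uniformly. We reveal this pairing only as needed, so that its unrevealed part stays uniform.

Each heavy slot of the chosen set causes the following. Its partner element is revealed and deleted. The other sets of that element, on average $\alpha$ of them, are revealed and deleted. Their other heavy slots, on average $\gamma$ in all, are revealed, and each partner element loses one unit of degree. For each element that drops to degree one, on average $2\gamma n_2/H$ of them, the last partner slot is revealed and ceases to be heavy.

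Let a clock $\tau$ advance by $1/(MH)$ for each heavy slot of the chosen set. Let $s$ start at $c$ and be multiplied by $\exp[-1/(M\sum_hm_h)]$ at each random step. Fix $H_0>0$ and stop when $H<H_0$.

With high probability all degrees are at most $\log N$, so a step reveals $O(\log N)$ pairs. Up to errors $o(1)$ in the expected changes of the counts, we may treat the revealed slots as independent, uniform and on distinct nodes. There are at most $N$ steps, so by Doob's inequality the martingale parts of $n_\ell$, $m_h$ and $U$ vanish uniformly in time. Degrees never increase, so the tails of $\sum_\ell\ell^2n_\ell$ are bounded by their initial values. Hence the drifts are bounded and pass to the limit. The trajectories are therefore tight, and every limit point is Lipschitz in $\tau$ and satisfies, for $\ell,h\ge2$,
\begin{align}
\dot n_\ell&=-\ell n_\ell+\gamma\big[(\ell+1)n_{\ell+1}-\ell n_\ell\big],\label{den}\\
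\dot m_h&=\frac{\dot s}s\,m_h-\alpha hm_h+\frac{2\gamma n_2}H\big[(h+1)m_{h+1}-hm_h\big],\label{dem}\\
\dot U&=\alpha\sum_{h\ge1}h(d-h)m_h .\label{deU}
\end{align}
Moreover $m_1\ge0$, and $s$ is nonincreasing and is constant on intervals where $m_1>0$. Initially $n_\ell=e^{-c}c^\ell/\ell!$, $m_h=\frac cd\binom dh(1-e^{-c})^he^{-c(d-h)}$ and $U=e^{-c}$.

\textit{Reduction to one equation.} Fix a limit point, and regard the coefficients in \eqref{den} and \eqref{dem} as given functions of $\tau$. The equations are then linear and have unique solutions. For the infinite system \eqref{den} this holds because the $\ell^1$ distance between two solutions, truncated at degree $\ell$, grows at rate at most $\gamma(\ell+1)|n_{\ell+1}-\tilde n_{\ell+1}|$, which tends to zero by the tail bound.

Define $\lambda$ and $p$ by $\dot\lambda=-(1+\gamma)\lambda$ and $\dot p=\gamma\lambda p$, with $\lambda(0)=c$ and $p(0)=e^{-c}$. Put $r=pe^\lambda$, so that $r(0)=1$ and $\dot r=-\lambda r$. Substitution in \eqref{den} gives $n_\ell=p\lambda^\ell/\ell!$. Hence
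\[
H=\lambda(r-p),\qquad \alpha=-\frac{\dot r}{r-p},\qquad \frac{2\gamma n_2}H=\frac{\dot p}{r-p}.
\]
Substitution in \eqref{dem} now gives
\begin{equation}
m_h=\frac sd\binom dh(r-p)^hp^{d-h}\quad(h\ge2),\qquad
m_1=(r-p)\big[\lambda-s(r^k-p^k)\big],\qquad \gamma=ksr^k ,
\label{profile}
\end{equation}
where $m_1$ is obtained from $H=\sum_hhm_h$. Since $r$ decreases strictly, we may use it as time. The equation for $p$ and \eqref{deU} become
\begin{equation}
\frac{\dd\log p}{\dd r}=-ksr^{k-1},\qquad \frac{\dd(U-p)}{\dd r}=k(sr^k-\lambda).
\label{red}
\end{equation}
Let $S=\log(r/p)/(r^k-p^k)$. The conditions on $m_1$ say that $s\le S$ and that $s$ decreases only when $s=S$. Thus $s$ is the smaller of $c$ and the minimum of $S$ over the past. A running minimum is Lipschitz in the supremum norm, so by Gronwall's inequality \eqref{red} has at most one solution. It remains to exhibit it.

\textit{First phase.} While $s=c$ we have $p=f(r)$ and $m_1=(r-p)\log[r/f(f(r))]$. This is positive until $r$ reaches the largest fixed point $r_0$ of $f\circ f$. As $(f\circ f)'(p_*)=\kappa^2>1$, we have $r_0>p_*>p_0=f(r_0)$. For $x=k\log(r_0/p_0)$ the fixed point equations give $kcp_0^k=b(x)$, $kcr_0^k=B(x)$ and $r_0=e^{-b(x)/k}$. So $x=x_0$ and $r_0=R(x_0)$. In this phase $\dd(U-p)=-k\log r\,\dd r$, and at its end
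\begin{equation}
U-p=-k(1-r_0)+b(x_0)\,r_0 .
\label{U1}
\end{equation}

\textit{Second phase.} For $x=k\lambda$ decreasing from $x_0$ to $0$, take
\begin{equation}
r=R(x),\qquad p=R(x)e^{-x/k},\qquad ksr^k=B(x).
\label{ph2}
\end{equation}
The last relation is $s=S$. We have $\dd\log p=-B\,\dd\log r$, which is the first equation in \eqref{red}. By \eqref{bB},
\[
\frac{\dd\log s}{\dd x}=\frac{1-b}x-\frac1{1+B}=\frac{1-bB}{x(1+B)}>0,
\]
so $S$ decreases along the trajectory and equals its running minimum. Hence \eqref{ph2} is the solution. Along it $\dd(U-p)=b\,\dd R$, and $H\to0$ only as $x\to0$. Integrating by parts and using \eqref{U1} shows that $U$ tends to \eqref{U}.

At most $H_0M$ sets remain when we stop, so we may let $H_0\to0$. The packing covers $M(1-U_\infty+o(1))$ elements, which gives its size.
\end{proof}

For $d=2$ the integrand in \eqref{U} is the derivative of $p+br$. Then $U_\infty=p_0+r_0+cp_0r_0-1$, which is the formula of Karp and Sipser.

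\subsection{Near the threshold}
\begin{corollary}
\label{cor}
For $d\ge2$ and $\eps\downarrow0$,
\begin{equation}
\RS-\GKS=\frac{3d\,e^{-d/(d-1)}}{4(d-1)}\,\eps^2+O(\eps^{5/2}).
\label{loss}
\end{equation}
For $d\ge3$ the same expansion holds for $\underline\rho-\GKS$ and for $\overline\rho-\GKS$.
\end{corollary}
\begin{proof}
Write $x=x_0$, $\psi=b+J-1$ and $I=\int_0^x(e^{J/k}-1)\psi'$. Let $W(y)=e^{-(1+y)/k}(k+2+y)$. Using $kR'=RJ'$ in \eqref{U}, and \eqref{kappa} in \eqref{rs}, we find
\[
d-c\,\GKS=W(\psi(x))+e^{-(1+\psi(x))/k}I,\qquad d-c\,\RS=W(\delta).
\]
By \eqref{kappa} and \eqref{x0},
\[
\log(1+\eps)=\delta+\log(1+\delta)=\log B+b-1=\frac{x^2}{24}-\frac{x^4}{960}+O(x^6).
\]
Also $J'=\frac12-\frac x8+\frac{x^2}{96}+\frac{x^3}{384}+O(x^4)$ and $b'=-\frac12+\frac x6-\frac{x^3}{180}+O(x^5)$. Up to $O(x^5)$ this gives
\[
\delta=\frac{x^2}{48}-\frac{19x^4}{46080},\qquad
\psi=\frac{x^2}{48}+\frac{x^3}{288}-\frac{17x^4}{23040},\qquad
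I=\frac{x^3}{144k}+\Big(\frac1{1536k}+\frac1{768k^2}\Big)x^4 .
\]
Since $W'(0)=-2e^{-1/k}/k$, the cubic terms cancel:
\[
c\,(\RS-\GKS)=e^{-1/k}\Big[I-\frac2k(\psi-\delta)\Big]+O(x^5)=\frac{d\,e^{-1/k}}{768k^2}\,x^4+O(x^5).
\]
Substituting $x^2=24\eps+O(\eps^2)$ proves \eqref{loss}. The last claim follows from Theorem \ref{thm:lower}.
\end{proof}

\subsection{Away from the threshold}
By \eqref{profile} and \eqref{ph2}, throughout the second phase $m_1=0$ and
\begin{equation}
n_\ell=p\,\frac{(x/k)^\ell}{\ell!},\qquad m_h=p\,\frac{b(x)}{kd}\binom dh\big(e^{x/k}-1\big)^h\qquad(\ell,h\ge2).
\label{self}
\end{equation}
The initial density enters only through the overall factor $p$. Whatever the value of $c$, the remaining instance therefore passes, up to scale, through the cores of all the ensembles between $c$ and $c_s$. In particular it reaches the region where Corollary \ref{cor} shows that GKS can be beaten.

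\begin{theorem}
\label{thm:sub}
For every $d\ge3$ and every $c>c_s$,
\[
\GKS<\underline\rho\le\overline\rho<\RS .
\]
\end{theorem}
\begin{proof}
Only the first inequality remains to be proved. By Corollary \ref{cor} there is $c'\in(c_s,c)$ with $\Gamma=\underline\rho(c')-\GKS(c')>0$. Let $x_1=x_0(c')<x_0(c)$. Run GKS on $G$, and on an instance $G'$ of density $c'$ with $N'$ sets and $M'$ elements. Stop each run at the clock time at which its limiting trajectory is at the point $x=x_1$ of \eqref{ph2}. Call the remaining instances $K$ and $K'$, and the corresponding factors in \eqref{self} $p$ and $p'$. Choose $N'$ so that $M'p'=Mp+O(1)$. Then $N'/N$ has a positive limit.

By \eqref{self} and the tail bound, with high probability the nodes of $K$ and $K'$ can be identified, preserving their numbers of heavy slots, except for nodes carrying $o(N)$ slots in all. Both pairings are uniform. A uniform pairing stays uniform if we remove a specified slot from each side and, unless they were partners, join their former partners. After $o(N)$ such operations the two pairings have the same law. Changing one set changes $\nu$ by at most one, so
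\[
\E\,\nu(K)=\E\,\nu(K')+o(N).
\]
The second phase trajectory, including the increments of $U$, is proportional to $p$. Hence the numbers of sets that GKS goes on to select in $K$ and in $K'$ agree up to $o(N)$. Call this common number $Z$.

The run on $G'$ was stopped at the end of the first phase of its limiting trajectory, where $s=c'$. It has therefore made only $o(N)$ random steps. A random step lowers $\nu$ by at most $d$. A pendant step lowers it by exactly one, because all sets meeting a pendant share an element. Thus $\E\,\nu(K')-Z\ge\Gamma N'-o(N)$, and the same holds for $K$. The sets already chosen in $G$, together with a maximum packing of $K$, form a packing whose expected size exceeds that of the GKS output by at least $\Gamma N'-o(N)$.
\end{proof}

\section{Conclusions}
In the ensemble $\mathbb{G}_{RP}(d,c)$ with $d\ge3$, the threshold $e/(d-1)$ of \cite{LR} cannot be improved, either for the RS formula or for the GKS algorithm. The optimum leaves the analytic curve $\RS$ as $(c-c_s)^3$, and in this sense the transition is of third order, while for matchings it is of second order. GKS does not register the difference: it leaves the curve quadratically for every $d$. Its second phase is self-similar, which carries the loss near the threshold to all higher densities. Pinned propagation reduces the loss near the threshold to cubic order in linear time.

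Several questions are not settled here. The constants in Theorems \ref{thm:upper} and \ref{thm:lower} do not match, and we have not shown that the gap divided by $\eps^3$ converges. Our bounds do not decide whether the one-step replica symmetry breaking prediction of \cite{LR} is exact just above $c_s$. Finally, Lemma \ref{lem:round} is deterministic and may be of use in ensembles with other element degrees, which we have not analysed.

\end{document}
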